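\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{\bf Rate-optimal improvement of the binomial estimator in compound mixture model with application to malaria study}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proportion of fevers caused by malaria can be estimated from the numbers of zero parasite levels in two samples. We determine how much the positive levels can add to this binomial estimator. We propose a closed-form estimator with no tuning parameter. For all large sample sizes $N$, uniformly over arbitrary component distributions, its mean squared error is at most that of the binomial estimator, up to a term exponentially small in the expected number of zeros. Under a monotone likelihood ratio it is strictly better. It then removes a fraction of the risk of order at least $u_N/(p+u_N)$, where $p$ is the probability of a zero level and $u_N$ is an explicit functional of the ROC curve. No estimator can guarantee a larger order over the models whose ROC curve is at least as good. These results require $Np\ge\log^2N$, with $p$ bounded away from one, and the mixing and sampling proportions bounded away from zero and one. For fixed $p$ and a monotone likelihood ratio we also find a sharp constant. Suppose malaria never occurs below some unknown level. An estimator that is asymptotically never less concentrated than the binomial estimator can recover, in the local minimax sense, at most one half of the variance reduction obtained by knowing that level. One half is attained when the malaria distribution rises at least polynomially above the level.

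\medskip\noindent\textbf{Key words:} \textit{Attributable fraction; Deficiency; Likelihood ratio order; Parasite level; Second-order efficiency.}

\medskip\noindent\textbf{AMS Subject Classifications:} \textit{Primary} \textbf{62G05}, \textit{Secondary} \textbf{62C20}, \textbf{62G20}.
\end{abstract}

\section{Introduction}

Where malaria is endemic, many children carry parasites without being ill, so a fever accompanied by parasites need not be caused by them. The proportion of fevers due to malaria must therefore be estimated without a gold standard \citep{Smith94}. Let $X_1,\ldots,X_m$ be parasite levels of nonmalaria individuals, and let $Y_1,\ldots,Y_n$ be an independent sample from a mixture of malaria and nonmalaria individuals. The compound mixture model of \citet{Qin05} is
\begin{equation}\label{model}
F_X(t)=pI(t\ge0)+(1-p)F_1(t),\qquad F_Y(t)=(1-\lambda)F_X(t)+\lambda F_2(t),
\end{equation}
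where $F_1$ and $F_2$ are unknown cumulative distribution functions (cdfs) on $(0,\infty)$. The target is $\lambda$. If $m_0$ and $n_0$ are the numbers of zeros in the two samples, the binomial estimator is
$$
\tilde p=m_0/m,\qquad \tilde\lambda=1-n_0/(n\tilde p).
$$
It ignores the sizes of the positive levels, and it is imprecise when few individuals are free of parasites.

Several methods have been designed to use the positive levels. \citet{Smith94} and \citet{Qin05} give a parametric form to the density ratio of $F_2$ and $F_1$. \citet{Vounatsou98} group the data and assume that this ratio is increasing. \citet{Tian25} leave $F_1$ and $F_2$ unrestricted and maximize a multinomial likelihood. They prove root-$N$ consistency, where $N=m+n$, and in their simulations the mean squared error (MSE) of $\tilde\lambda$ is sometimes halved. This raises two questions. Can the positive levels be used without loss, whatever $F_1$ and $F_2$ may be? How large can the gain be?

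Standard efficiency theory does not answer them. The positive levels are linked to $\lambda$ only by the inequality $dF_Y\ge(1-\lambda)dF_X$, and the usual local minimax bound is the same for a convex tangent cone as for its linear span \citep[Theorem 25.21]{vdV98}. Bounds that do depend on the cone are known for one-sided inference \citep{Rieder14}. For finitely many normal means, imposing a simple order improves the estimate of each mean \citep{Lee81,Hwang94}. In contrast, imposing only that a control mean is the smallest of many can make its estimate much worse \citep{Lee88}. Model (\ref{model}) has the second structure, with zero as the control and a continuum of other cells. \citet{Moon09} and \citet{FK26} study the first-order risk of particular classes of estimators under finitely many inequalities.

In this paper we answer both questions, with bounds that apply to all estimators. We assume that $\lambda$ and $n/N$ stay away from $0$ and $1$, that $p$ stays away from $1$, and that $Np\ge\log^2N$. The central quantity is
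\begin{equation}\label{uN}
u_N=\sup\{F_1(t):\ t\ge0,\ NF_2(t)^2\le F_1(t)\}.
\end{equation}
It is the $F_1$-mass of the longest initial interval in which the malaria cases are hidden by the sampling noise of the other cases. There are three main results.
\begin{enumerate}
\item For large $N$ and arbitrary $F_1,F_2$, a closed-form estimator removes a fraction of order at least $u_N/(p+u_N)$ of the MSE of $\tilde\lambda$, up to an exponentially small term (Theorem \ref{thm1}).
\item This order is minimax over the monotone likelihood ratio models whose ROC curve dominates a given concave curve. The same estimator attains it for every curve, with no logarithmic loss (Theorem \ref{thm2}).
\item Let $p$ be fixed and the likelihood ratio monotone, and suppose that $F_2$ vanishes below an unknown threshold. Among estimators that are asymptotically never less concentrated than $\tilde\lambda$, the local minimax MSE is at least the midpoint of the binomial and known-threshold variances. The midpoint is attained under a polynomial growth condition on $F_2$ (Theorem \ref{thm3}).
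\end{enumerate}
When $u_N=o(p)$, the first two results concern deficiency in the sense of \citet{HL70}. Second-order terms of polynomial size are known in semiparametric models with a smooth nuisance function \citep{DGT06}. Here they come from inequalities, none of which need hold with equality at a positive level.

Section \ref{review} reviews the two existing nonparametric estimators. Section \ref{method} introduces the new estimator and states the theorems. Section \ref{appl} evaluates the bounds in the examples of \citet{Tian25}, and Section \ref{concl} concludes. The proofs are in the Appendices.

\section{Binomial estimator and maximum multinomial likelihood}\label{review}

\subsection{Risk of the binomial estimator}

Write $\theta=1-\lambda$, $\pi=\theta p$, $\rho=n/N$, $m_+=m-m_0$ and $n_+=n-n_0$. Fix $\epsilon\in(0,1/2)$. We use the following conditions.
\begin{enumerate}
\item[{\bf A1}.] $\lambda,\rho\in[\epsilon,1-\epsilon]$.
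\item[{\bf A2}.] $N^{-1}\log^2N\le p\le1-\epsilon$.
\item[{\bf A3}.] $F_1$ is continuous, and $F_2$ has a nondecreasing density $dF_2/dF_1$ with respect to $F_1$.
\end{enumerate}
Condition A2 allows $p\to0$, which represents high endemicity. Condition A3 says that malaria becomes more probable as the parasite level rises; it is assumed only where stated. Positive constants $c,C,N_0$, and those implied by $O$ and $\asymp$, may change from line to line. They depend only on $\epsilon$, except in results about a fixed model. Estimators defined by ratios are set to zero when $m_0=0$.

Under A1 and A2,
\begin{equation}\label{binrisk}
E(\tilde\lambda-\lambda)^2=V+O\{(Np)^{-2}\},\qquad
V=\frac{\theta(1-\pi)}{np}+\frac{\theta^2(1-p)}{mp}\asymp\frac1{Np}.
\end{equation}
To see this, put $e=m_0/(mp)-1$. Given $m_0\ge1$, the MSE is $\{\theta(1-\pi)/(np)+\theta^2e^2\}/(1+e)^2$. The event $|e|>1/2$ has probability at most $2\exp(-cNp)$. On its complement, expand in $e$ and use $Ee=0$, $Ee^2=(1-p)/(mp)$ and $|Ee^3|+Ee^4=O\{(Np)^{-2}\}$.

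We measure the gain of an estimator $T$ by the fraction of this risk that it removes:
$$
\Gamma(T)=1-\frac{E(T-\lambda)^2}{E(\tilde\lambda-\lambda)^2}.
$$

\subsection{Limitation of the multinomial likelihood}

The positive $Y_j$ have cdf $G=\gamma F_1+(1-\gamma)F_2$, where
$$
\gamma=\gamma(p,\pi)=\frac{\pi(1-p)}{p(1-\pi)}.
$$
Let $\tilde\pi=n_0/n$, and let $\tilde F_1$ and $\tilde G$ be the empirical cdfs of the positive observations in the two samples. Let $t_1<\cdots<t_k$ be the distinct pooled positive values. For a trimming level $q\in(0,1/2)$, put $I_q=\{\lceil kq\rceil,\ldots,\lceil k(1-q)\rceil\}$. With $K(a,b)$ the Kullback--Leibler divergence between Bernoulli laws, define
\begin{align*}
\Psi_0(p,\pi)&=mK(\tilde p,p)+nK(\tilde\pi,\pi),\\
\Psi(F_1,G)&=\frac1{|I_q|}\sum_{h\in I_q}\big[m_+K\{\tilde F_1(t_h),F_1(t_h)\}+n_+K\{\tilde G(t_h),G(t_h)\}\big].
\end{align*}
The estimator $\hat\lambda_M$ of \citet{Tian25} is obtained by minimizing $\Psi_0+\Psi$ over model (\ref{model}). The next result is proved in Appendix A.

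\begin{prop}\label{prop1}
Fix $q\in(0,1/2)$, $\lambda,p,\rho\in(0,1)$ and $F_1,F_2$. Suppose that A3 holds and $dF_2/dF_1>0$. Then
$$
\hat\lambda_M-\tilde\lambda=O_p(N^{-3/2}\log^3N),\qquad \Gamma(\hat\lambda_M)=O(N^{-1}\log^3N).
$$
\end{prop}

In such models, the multinomial likelihood with fixed trimming is eventually worth at most $O(\log^3N)$ extra observations. We shall see that a power of $N$ can be available.

\section{Improved estimation for compound mixtures}\label{method}

\subsection{The proposed estimator}

For $t\ge0$, let $m(t)=\sum_iI(X_i\le t)$ and $n(t)=\sum_jI(Y_j\le t)$. Treating every level up to $t$ as a zero gives
$$
\tilde\lambda(t)=1-\frac{n(t)/n}{m(t)/m},\qquad\text{which estimates}\qquad
\lambda(t)=\lambda-\frac{\lambda F_2(t)}{F_X(t)}\le\lambda .
$$
A value $\tilde\lambda(t)>\tilde\lambda(0)=\tilde\lambda$ is therefore evidence that $\tilde\lambda$ is too small. We propose
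\begin{equation}\label{est}
\hat\lambda=\tilde\lambda+\frac{1-\tilde p}{4}\,\max_{t\ge0}\{\tilde\lambda(t)-\tilde\lambda\}.
\end{equation}
It is computed in one pass through the sorted data.

The statistic $\max_t\tilde\lambda(t)$ is not new. It corresponds to the maximum likelihood estimator of $dF_Y/dF_X$ at zero under a likelihood ratio order \citep{Dykstra95,Westling19}. Penalized versions are used in mixture proportion estimation \citep{Blanchard10}. Estimator (\ref{est}) takes only a partial step towards it, which is what allows a risk guarantee without an order assumption.

\subsection{Risk properties}

\begin{theorem}\label{thm1}
Suppose A1 and A2 hold and $N\ge N_0$. For arbitrary cdfs $F_1,F_2$ on $(0,\infty)$,
\begin{enumerate}
\item[(a)] $E(\hat\lambda-\lambda)^2\le E(\tilde\lambda-\lambda)^2-\frac18E(\hat\lambda-\tilde\lambda)^2+\exp(-cNp)$;
\item[(b)] $\Gamma(\hat\lambda)\ge c\,u_N/(p+u_N)-\exp(-cNp)$.
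\end{enumerate}
If $F_1$ is continuous and $F_2\le F_1$, in particular under A3, the exponential term in (b) can be dropped, and $\hat\lambda$ has strictly smaller MSE than $\tilde\lambda$.
\end{theorem}

The proof is in Appendix B. Neither $c$ nor $N_0$ depends on $F_1$, $F_2$ or $p$, and ties are allowed. Part (a) therefore remains valid when the positive levels are replaced by any positive score fixed in advance, including one that combines several markers.

We next show that the order in (b) cannot be improved. Let $\psi:[0,1]\to[0,1]$ be continuous and convex, with $\psi(0)=0$ and $\psi(1)=1$. Under A3, $F_2=\psi(F_1)$ for such a function, and $v\mapsto1-\psi(1-v)$ is the ROC curve of the positive levels. Put
$$
u_N(\psi)=\max\{u\in[0,1]:N\psi(u)^2\le u\}\ \ge\ 1/N .
$$
Given $(\lambda_0,p_0)$, let $\cM$ consist of all models that satisfy A3 and
$$
|\lambda-\lambda_0|\le\epsilon,\qquad |p/p_0-1|\le\epsilon,\qquad F_2\le\psi(F_1).
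$$

\begin{theorem}\label{thm2}
Suppose that all members of $\cM$ satisfy A1 and A2, and that $N\ge N_0$. Then
$$
c\,\frac{u_N(\psi)}{p_0+u_N(\psi)}\le\inf_{\cM}\Gamma(\hat\lambda)\le\sup_T\inf_{\cM}\Gamma(T)\le C\,\frac{u_N(\psi)}{p_0+u_N(\psi)} .
$$
The supremum is over all estimators, including those that depend on $(\psi,\lambda_0,p_0)$. The constants depend only on $\epsilon$.
\end{theorem}

The proof is in Appendix C. Since $V\asymp1/(Np)$, the theorem says roughly that the positive levels are worth $Nu_N$ additional zeros. The identity $Nu_N=\{u_N/\psi(u_N)\}^2$ gives three regimes for a fixed $\psi$.
\begin{itemize}
\item If $\psi'(0)>0$, then $Nu_N$ is bounded.
\item If $\psi'(0)=0$ and $\psi>0$ on $(0,1]$, then $Nu_N\to\infty$ and $u_N\to0$. When $\psi(u)\asymp u^{1+\alpha}$ near zero, $u_N\asymp N^{-1/(2\alpha+1)}$.
\item If $\psi$ vanishes near zero, then $u_N$ stays away from zero, and the gain is of first order.
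\end{itemize}
The gain is also of first order in the second regime if $p=O(u_N)$.

\subsection{Sharp bound under a threshold}

We now find the best first-order constant for fixed $p$, with $n/N\to\rho\in(0,1)$. Let $\cP$ contain all models with $\lambda,p\in(\epsilon,1-\epsilon)$, and let $\cP^\uparrow$ be the subclass satisfying A3. Call a sequence of estimators $T$ \emph{safe} on a class if, for each $x>0$,
$$
\limsup_{N\to\infty}\ \sup\big\{P(\sqrt N|T-\lambda|>x)-P(\sqrt N|\tilde\lambda-\lambda|>x)\big\}\le0,
$$
where the supremum is over that class. We ask how well a safe estimator can do at a favourable model. This type of question goes back at least to \citet{Bickel84}.

Fix $P_0\in\cP^\uparrow$. Let $t_0=\sup\{t\ge0:F_2(t)=0\}$ and $\tau=F_X(t_0)\in[p,1)$. Define
$$
\sigma^2(v)=\frac{\theta(1-\theta v)}{\rho v}+\frac{\theta^2(1-v)}{(1-\rho)v},\qquad \sigma_0=\sigma(p),\qquad\sigma_1=\sigma(\tau).
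$$
Then $\sigma_0^2$ is the asymptotic variance of $\tilde\lambda$, and $\sigma_1^2$ is that of the oracle estimator $\tilde\lambda(t_0)$. For independent standard normal $Z_1,Z_2$, put
$$
\xi=\sigma_1Z_1+(\sigma_0^2-\sigma_1^2)^{1/2}Z_2^+,\qquad\text{so that}\qquad E\xi^2=\frac{\sigma_0^2+\sigma_1^2}2 .
$$

To exclude superefficiency we use local alternatives. For $t\in\{0,t_0\}$, let
$$
L_t=\frac{\sqrt N}{F_X(t)}\Big\{\theta\frac{m(t)}m-\frac{n(t)}n\Big\}.
$$
For $s\ge0$, let $P^t_{N,s}$ be the law of the data with density proportional to $\exp(sL_t)$ with respect to $P_0$. Appendix D shows that these are models in $\cP^\uparrow$ for large $N$, and that $P_{N,s}^{t_0}$ still satisfies $F_2(t_0)=0$. Write $E_{N,s}$ and $\lambda_{N,s}$ for the expectation and the mixing proportion under $P_{N,s}^{t_0}$.

The following estimator will attain the bound. Use the first $b=\lceil\sqrt N\rceil$ observations of each sample as a pilot. From them compute the function $\tilde\lambda_b(t)$ and the empirical cdf $F_{X,b}$ of $X$. With $\inf\emptyset=\infty$, set
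\begin{gather*}
\bar t=\inf\{t\ge0:\tilde\lambda_b(t)<\tilde\lambda_b(0)-N^{-1/8}\},\\
\check t=\inf\{t\ge0:F_{X,b}(t)\ge F_{X,b}(\bar t)-1/\log N\},\qquad
\check\lambda=\max\{\tilde\lambda,\tilde\lambda(\check t)\}.
\end{gather*}

\begin{theorem}\label{thm3}
Let $P_0\in\cP^\uparrow$. Let $\ell\ge0$ be continuous, even and nondecreasing on $[0,\infty)$.
\begin{enumerate}
\item[(a)] If $T$ is safe on $\cP^\uparrow$, then $T\ge\tilde\lambda-o_p(N^{-1/2})$ under $P_0$, and
\begin{equation}\label{half}
\lim_{H\to\infty}\liminf_{N\to\infty}\sup_{0\le s\le H}E_{N,s}\,\ell\{\sqrt N(T-\lambda_{N,s})\}\ge E\ell(\xi).
\end{equation}
\item[(b)] The estimator $\check\lambda$ is safe on all of $\cP$. Suppose that, for some $c,d>0$, $P_0$ satisfies
\begin{equation}\label{onset}
F_2(t)\ge c\{F_1(t)-F_1(t_0)\}^d\qquad(t\ge t_0).
\end{equation}
Then $\sqrt N(\check\lambda-\lambda)\to\xi$ in distribution under $P_0$, and $\check\lambda$ gives equality in (\ref{half}) for every $\ell$ of at most quadratic growth.
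\end{enumerate}
\end{theorem}

The law of $\xi$ is the familiar limit of a restricted estimator under one binding inequality, and the safety of such an estimator is classical \citep{Hwang94}. See \citet{CK98} for related admissibility results. The new statement is that no safe estimator of any form does better, although a continuum of inequalities binds. The lower bound needs safety only under A3, while $\check\lambda$ is safe without A3. Thus, under (\ref{onset}), knowing that the likelihood ratio is monotone does not lower the bound.

\section{Application to malaria study}\label{appl}

Both simulation scenarios of \citet{Tian25} satisfy A3 with a positive density ratio. Hence $\tau=p$, and there is no first-order gain for fixed $p$ in the sense of Theorem \ref{thm3}.

In their log-normal scenario, $F_1=\Phi(-z)$ and $F_2=\Phi(-z-2)$ with $z=-\log t$, where $\Phi$ is the standard normal cdf. So $F_2/F_1\sim\exp(-2z-2)$ as $z\to\infty$. In their gamma scenario, $\psi(u)\asymp u^4$ near zero. Solving (\ref{uN}) gives the following values.
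\begin{center}
\begin{tabular}{lccc}
\hline
Scenario & $u_{200}$ & $u_{10000}$ & $u_N$ as $N\to\infty$\\
\hline
Log-normal & 0.66 & 0.29 & $N^{-1}\exp[\{4+o(1)\}\sqrt{2\log N}]$\\
Gamma & 0.99 & 0.91 & $\asymp N^{-1/7}$\\
\hline
\end{tabular}
\end{center}
The slow decay of $u_N$ is consistent with the large gains seen in those simulations. For large $N$ in the gamma scenario, the gain of $\hat\lambda$ is at least of order $N^{-1/7}$, while that of $\hat\lambda_M$ is $O(N^{-1}\log^3N)$. In both scenarios $\hat\lambda$ eventually has the smaller MSE. This comparison holds $q$ fixed and does not rank the two estimators at the simulated sample sizes.

For the Tanzanian survey, \citet{Tian25} report $m=144$, $n=264$, $\tilde p=0.438$ and $\tilde\lambda=0.541$. At these values $\sigma_0/\sqrt N=0.071$. Since $\sigma_1\ge\sigma(1)$, Theorem \ref{thm3} puts the first-order local minimax root MSE of a safe estimator at about $0.055$ or more, wherever a threshold may lie.

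\section{Conclusion}\label{concl}

Under A1 and A2, the positive parasite levels can be used at essentially no risk, without assumptions on their distributions. Under a monotone likelihood ratio, the ROC curve determines the order of their value through $u_N$. At a threshold, safe estimation recovers at most half of the oracle's gain, and exactly half under (\ref{onset}).

We have not optimized the weight in (\ref{est}) or evaluated $c$, $C$ and $N_0$. The constant one half refers to domination in concentration; we do not determine the best constant when only the MSE must not increase.

\section*{Appendix A: Proof of Proposition 1}

The points $t_h$, $h\in I_q$, cut $(0,\infty)$ into two outer cells and a number of inner cells, each inner cell containing one observation. Only the masses of these cells enter $\Psi$. For $\gamma(p,\pi)<1$, they come from model (\ref{model}) exactly when $G-\gamma(p,\pi)F_1$ gives nonnegative mass to each cell. Put $\tilde\gamma=\gamma(\tilde p,\tilde\pi)$.

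We first construct a strictly feasible point close to the data. Choose $t_*$ with $F_1(t_*)=q/2$. By A3, $G(t_*)\le q/2$. On $(t_*,\infty)$ the density $dF_2/dF_1$ is bounded away from zero, so $G-\gamma F_1\ge c(F_1+G)$ there as measures. Divide $(t_*,\infty)$ into intervals of $(F_1+G)$-mass between $C_1N^{-1}\log N$ and $2C_1N^{-1}\log N$, with $C_1$ large.

By Bernstein's inequality and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, the following statements hold with probability $1-O(N^{-10})$.
\begin{itemize}
\item The estimates $\tilde p,\tilde\pi,\tilde F_1,\tilde G$ are uniformly within $o(1)$ of their targets, and $t_h>t_*$ for all $h\in I_q$.
\item Each interval $J$ contains $O(\log N)$ observations, and $\tilde G(J)-\tilde\gamma\tilde F_1(J)\ge cN^{-1}\log N$.
\end{itemize}
We work on this event. Since $F_1$ and $F_2$ are equivalent measures, their values at the $t_h$, $h\in I_q$, stay away from $0$ and $1$.

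Form $F^*,G^*$ from $\tilde F_1,\tilde G$ by sharing the mass of each interval equally among its observations. This changes the cdfs by $O(N^{-1}\log N)$, so
$$
\Psi(F^*,G^*)=O(N^{-1}\log^2N).
$$
The measure $G^*-\tilde\gamma F^*$ gives mass at least $c/N$ to each inner cell. It gives mass at least $c$ to each outer cell, because its distribution function is uniformly close to $(1-\gamma)F_2$. Thus $(\tilde p,\tilde\pi,F^*,G^*)$ is feasible.

Let $(\hat p,\hat\pi,\hat F,\hat G)$ be a minimizer, and put $e=|\hat p-\tilde p|+|\hat\pi-\tilde\pi|$. Its criterion is $O(N^{-1}\log^2N)$, and $K(a,b)\ge2(a-b)^2$. Hence
$$
e=O(N^{-1}\log N),\qquad \max_{h\in I_q}|\hat F(t_h)-\tilde F_1(t_h)|=O(N^{-1/2}\log N).
$$
In particular $\hat F$ gives mass $O(N^{-1/2}\log N)$ to each inner cell. Since $|\gamma(\hat p,\hat\pi)-\tilde\gamma|\le Ce$, the mass of $\hat G-\tilde\gamma\hat F$ is at least $-CeN^{-1/2}\log N$ on inner cells and at least $-Ce$ on outer cells.

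Take $s=C_2eN^{1/2}\log N=o(1)$, with $C_2$ large. Then $(1-s)(\hat F,\hat G)+s(F^*,G^*)$ is feasible together with $(\tilde p,\tilde\pi)$. Optimality and the convexity of $\Psi$ give
$$
cNe^2\le\Psi_0(\hat p,\hat\pi)\le s\Psi(F^*,G^*)\le CeN^{-1/2}\log^3N .
$$
So $|\hat\lambda_M-\tilde\lambda|\le Ce=O(N^{-3/2}\log^3N)$ on our event. Off the event the difference is at most $N$. Therefore $E(\hat\lambda_M-\tilde\lambda)^2=O(N^{-3}\log^6N)$. The bound on $\Gamma$ follows from (\ref{binrisk}) and the Cauchy--Schwarz inequality. \qed

\section*{Appendix B: Proof of Theorem 1}

\subsection*{Technical preparation}

\begin{lemma}\label{lem1}
Arrange $m$ labels $X$ and $n'$ labels $Y$ uniformly at random in $N'=m+n'$ positions. Put $r'=n'/m$.
\begin{enumerate}
\item[(a)] For any function $h$ of the arrangement,
$$
\Var(h)\le\frac1{N'}E\sum_{i<j}\{(h-h^{ij})^+\}^2,
$$
where $h^{ij}$ is its value after the labels at $i$ and $j$ are exchanged.
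\item[(b)] For $s>0$, score $r'-s$ for each $X$ and $-1$ for each $Y$. Let $W_s$ be the largest partial sum of the scores, including the empty sum. Then $EW_s\le r'(1+r')/(2s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Bernoulli--Laplace generator $h\mapsto\sum_{i<j}(h^{ij}-h)$ has spectral gap $N'$ \citep{DS87}. Its Dirichlet form is $\frac12E\sum_{i<j}(h-h^{ij})^2=E\sum_{i<j}\{(h-h^{ij})^+\}^2$. This gives (a).

For (b) we may assume $s<r'$, since otherwise $W_s=0$. Partial sums $S_k$ of exchangeable variables satisfy $E\max_{0\le k\le N'}S_k=\sum_{k=1}^{N'}k^{-1}ES_k^+$ \citep{Kac54}. Sampling with replacement cannot decrease the expectation of a convex function of $S_k$ \citep[Theorem 4]{Hoeffding63}. So $EW_s$ is at most the expected supremum of the random walk with independent steps of the same marginal law. For steps of mean $\mu<0$ and variance $\sigma^2$, this is at most $\sigma^2/(2|\mu|)$ \citep{Kingman62}. Here $\mu=-s/(1+r')$ and $\sigma^2=r'(1+r'-s)^2/(1+r')^2\le r'$.
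\end{proof}

Let $R(t)=n(t)/m(t)$, and let $\hat t$ be its smallest minimizer on $[0,\infty)$. Define
\begin{gather*}
R=R(0),\qquad \hat R=R(\hat t),\qquad D=R-\hat R,\\
M=m(\hat t),\qquad \kappa=M-m_0,\qquad\zeta=\kappa/M,
\end{gather*}
with $D=\zeta=0$ if $m_0=0$. Since $\hat R\ge n_0/M$, we have $0\le D\le R\zeta$. Put $r=n\theta/m\asymp1$ and $v=r(1+r)/(mp)$. For $m_0\ge1$,
\begin{equation}\label{repr}
\hat\lambda-\tilde\lambda=\frac{m_+D}{4n},\qquad \lambda-\tilde\lambda=\frac mn(R-r).
\end{equation}

Attach to each $Y_j$ its unobserved disease status, and let $n'$ be the number of nonmalaria cases among them. For a small $\delta>0$, to be chosen depending only on $\epsilon$, let $\cE$ be the event that
$$
\frac{n'}{n\theta},\qquad \frac{m(t)}{mF_X(t)},\qquad\frac{n(t)}{nF_Y(t)}\qquad(t\ge0)
$$
all lie in $[1-\delta,1+\delta]$. The last two ratios are reverse martingales in $t$. Doob's inequality and the binomial exponential moment at $t=0$ give $P(\cE^c)\le6\exp(-c\delta^2Np)$.

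We write $\eta_N$ for any term bounded in absolute value by $\exp(-c_\delta Np)$ for large $N$, with $c_\delta>0$. All variables below are bounded by powers of $N$, and $Np\ge\log^2N$. So $\cE^c$ contributes $\eta_N$ to each expectation.

Write $x\doteq y$ for $x=\{1+O(\delta)\}y$. On $\cE$, for large $N$,
\begin{gather*}
m_0\pm1\doteq m_0\doteq mp,\qquad m_+\doteq m(1-p),\qquad n_+\doteq n(1-\pi),\\
R\doteq r,\qquad n'\doteq rm,\qquad n'-n_0\doteq rm(1-p).
\end{gather*}
Also $D=O(\delta)$ on $\cE$, because $F_Y\ge\theta F_X$ implies $\hat R\ge r(1-\delta)/(1+\delta)$.

Finally, list the $N'=m+n'$ nonmalaria observations from both samples. Put the positive values first, in increasing order, and the zeros last, breaking ties at random. Let $\cG$ be generated by the disease statuses, the malaria levels and the values in this list. Given the statuses, the nonmalaria observations are independent with common cdf $F_X$. Hence, given $\cG$, their sample labels are arranged as in Lemma \ref{lem1}, and $D$ is a function of the arrangement.

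\subsection*{Proof of Theorem 1}

The plan is to compare the benefit and the cost of the correction with the same quantity $vE\zeta$, which never has to be evaluated. Step 1 bounds the benefit by a discrete form of Stein's integration by parts. Steps 2 and 3 bound the cost. Step 4 shows that the correction is large enough to give (b).

\medskip\noindent\emph{Step 1: the cross term.}
Let $Q=m_+D/m_0$, with $Q=0$ if $m_0=0$. Since $rmp=n\pi$,
$$
E\{m_+D(R-r)\}=\Cov(Q,n_0)-r\Cov(Q,m_0).
$$
Let $Q^j$ be the value of $Q$ when $Y_j$ is set to zero. Let $Q_i$ be its value when $X_i$ is replaced by an independent draw from $F_1$. By independence,
\begin{align*}
\Cov(Q,n_0)&=\pi E\sum_{j:Y_j>0}(Q^j-Q),\\
-\Cov(Q,m_0)&=(1-p)E\sum_{i:X_i=0}(Q_i-Q).
\end{align*}
We bound these differences on $\cE$ by evaluating the modified data at the original $\hat t$.

The first change raises $R$ by $1/m_0$ and raises $R(\hat t)$ by at most $1/M$. Hence $Q^j-Q\ge m_+\zeta/m_0^2$. The second change raises $R$ by $R/(m_0-1)$ and raises $R(\hat t)$ by at most $R/(M-1)$. It also raises $m_+/m_0$. Hence $Q_i-Q\ge m_+R\zeta/m_0^2$.

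On $\cE$ we have
$$
\frac{\pi n_+m_+}{m_0^2}\doteq\frac{r(1-\pi)(1-p)}p,\qquad \frac{r(1-p)m_+R}{m_0}\doteq\frac{r^2(1-p)^2}p .
$$
Since $\pi\le p$, it follows that
\begin{equation}\label{cross}
E\{m_+D(R-r)\}\ge\{1-O(\delta)\}\,m(1-p)^2vE\zeta+\eta_N .
\end{equation}

\medskip\noindent\emph{Step 2: the conditional variance.}
We apply Lemma \ref{lem1}(a) to $D$, given $\cG$. Call a list entry \emph{low} if it lies in $(0,\hat t]$ and \emph{high} if it exceeds $\hat t$. An exchange lowers $D$ by no more than it lowers $R(0)-R(\hat t)$ with $\hat t$ held fixed. On $\cE$, only three kinds of exchange can lower this difference.
\begin{center}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{lcc}
\hline
The $Y$ label moves & Number of exchanges & Decrease\\
\hline
from zero to low & $n_0\kappa$ & $\dfrac{1+R}{m_0+1}$\\
from zero to high & $n_0(m_+-\kappa)$ & $\dfrac{1+R}{m_0+1}-\dfrac{1+\hat R}{M+1}$\\
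from high to low & at most $(n'-n_0)\kappa$ & $\dfrac{1+\hat R}{M-1}$\\[1ex]
\hline
\end{tabular}
\end{center}
Indeed, a move from low to zero raises only $R(0)$, and a move from low to high lowers only $R(\hat t)$. A move from high to zero raises the difference by $(1+R)/(m_0-1)-(1+\hat R)/(M-1)\ge0$.

The second decrease in the table is at most $\{(1+R)\zeta+D\}/m_0$. Since $D\le R\zeta$ and $D=O(\delta)$, its square is at most $\{(1+R)^2\zeta^2+O(\delta)\zeta\}/m_0^2$. The third decrease is at most $\{1+O(\delta)\}(1+r)(1-\zeta)/m_0$. Therefore, on $\cE$, the sum of the squared decreases divided by $N'$ is at most
$$
\{1+O(\delta)\}\frac v{m_0}\Big\{p\kappa(1-\zeta^2)+pm_+\zeta^2+(1-p)\kappa(1-\zeta)^2\Big\}+O(\delta)v\zeta .
$$
Now $\kappa(1-\zeta)=m_0\zeta$ and $pm_+\doteq(1-p)m_0$. So the last display equals
$$
v\zeta\{p(1+\zeta)+(1-p)\zeta+(1-p)(1-\zeta)+O(\delta)\}=v\zeta\{1+p\zeta+O(\delta)\}.
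$$
As $\zeta\le m_+/m$, we have $p\zeta\le1/4+O(\delta)$. Thus
\begin{equation}\label{var}
E\Var(D\mid\cG)\le\{5/4+O(\delta)\}vE\zeta+\eta_N .
\end{equation}

\medskip\noindent\emph{Step 3: the conditional mean.}
Let $\nu$ be the number of nonmalaria $Y_j$ in $(0,\hat t]$, and let $r'=n'/m$. Malaria cases can only increase $\hat R$, so $\hat R\ge(n_0+\nu)/M$. Moreover, $(r'-s)\kappa-\nu$ is one of the partial sums in Lemma \ref{lem1}(b). For every $s>0$ we therefore have
$$
D\le\frac{R\kappa-\nu}M\le|R-r'|\zeta+s\zeta+\frac{W_s}{m_0}.
$$
Here $R-r'=(n_0-r'm_0)/m_0$. Given $\cG$, the total $m_0+n_0$ is fixed and $n_0$ is hypergeometric. So $n_0-r'm_0$ has conditional mean zero and variance at most $r'(m_0+n_0)$.

Whenever $P(\cE\mid\cG)>0$, we have $r'\doteq r$ and $m_0+n_0\doteq(1+r)mp$. Put $z=E(\zeta\mid\cG)$. The Cauchy--Schwarz inequality, $\zeta^2\le\zeta$ and Lemma \ref{lem1}(b) give
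$$
E\{DI(\cE)\mid\cG\}\le\{1+O(\delta)\}\Big(\sqrt{vz}+sz+\frac v{2s}\Big).
$$
The infimum of the last factor over $s>0$ is $(1+\sqrt2)\sqrt{vz}$. Squaring, averaging and adding (\ref{var}) yields
\begin{equation}\label{second}
ED^2\le\{17/4+2\sqrt2+O(\delta)\}vE\zeta+\eta_N .
\end{equation}

Let $\Delta=\hat\lambda-\tilde\lambda$ and $\Lambda=\{m(1-p)/(4n)\}^2vE\zeta$. By (\ref{repr}), (\ref{cross}) and (\ref{second}),
\begin{align*}
2E\{\Delta(\lambda-\tilde\lambda)\}&\ge\{8-O(\delta)\}\Lambda+\eta_N,\\
E\Delta^2&\le\{17/4+2\sqrt2+O(\delta)\}\Lambda+\eta_N .
\end{align*}
Since $\frac98(17/4+2\sqrt2)<7.97$, we can fix $\delta$ so that $2E\{\Delta(\lambda-\tilde\lambda)\}\ge\frac98E\Delta^2+\eta_N$. Part (a) now follows from
$$
E(\tilde\lambda-\lambda)^2-E(\hat\lambda-\lambda)^2=2E\{\Delta(\lambda-\tilde\lambda)\}-E\Delta^2 .
$$

\medskip\noindent\emph{Step 4: the size of the correction.}
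Take $t$ with $u=F_1(t)>0$ and $NF_2(t)^2\le u$. By (a), (\ref{binrisk}) and (\ref{repr}), part (b) follows once we show
\begin{equation}\label{size}
ED^2\ge\frac{cu}{Np(p+u)}+\eta_N .
\end{equation}
Let $m_1=m(t)-m_0$, $n_1=n(t)-n_0$ and $\beta=(1-p)u/p$. The variables $A=m_1-\beta m_0$ and $B=\beta n_0-n_1$ are independent. If $A\ge0$ and $m_0\ge1$, then
\begin{equation}\label{AB}
D\ge R-R(t)\ge\frac{B}{(1+\beta)m_0}.
\end{equation}

Put $\sigma^2=Np\beta(1+\beta)\ge\epsilon Nu$. We have $EA=0$ and $EB=-n\lambda F_2(t)\ge-\sqrt{Nu}\ge-C\sigma$. With $\pi_1=P(0<Y\le t)$,
$$
\Var(A)=mp\beta(1+\beta),\qquad \Var(B)\ge n\{\beta^2\pi(1-\pi)+\pi_1(1-\pi_1)\}.
$$
Here $\pi_1\ge\beta\pi$ and $1-\pi_1\ge\lambda\{1-F_2(t)\}\ge\epsilon/2$. So both variances are at least $c\sigma^2$. The summands of $A$ and $B$ are bounded by $1+\beta$, and $\sigma^2/(1+\beta)^2\ge c\min(Nu,Np)$.

Suppose first that $Nu\ge C_3$, with $C_3$ a large constant. The Berry--Esseen theorem gives $P(A\ge0)\ge1/3$ and $P(B\ge\sigma)\ge c$. Then (\ref{AB}) gives $ED^2\ge c\beta/\{(1+\beta)Np\}+\eta_N$, which implies (\ref{size}).

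Suppose next that $Nu<C_3$. Then $P(m_1\ge1)\ge cNu$. Also $n\pi_1\le Nu+\sqrt{Nu}\le C$, so $P(n_1=0)\ge c$. When both events and $\cE$ occur, $D\ge R/(m_0+1)\ge c/(Np)$. This again implies (\ref{size}), and (b) is proved.

Finally, if $F_1$ is continuous and $F_2\le F_1$, then $u_N\ge1/N$. So $u_N/(p+u_N)\ge1/(Np+1)$, which dominates the exponential term for $N\ge N_0$. \qed

\section*{Appendix C: Proof of Theorem 2}

Every member of $\cM$ has $u_N\ge u_N(\psi)$, so the first inequality follows from Theorem \ref{thm1}. Put $k=Nu_N(\psi)\ge1$. Since $\Gamma\le1$, it remains to show that $\inf_\cM\Gamma(T)\le Ck/(Np_0)$ for every $T$. We construct a submodel of width $k^{-1/2}$ in which the positive levels carry information $O(k)$. We then apply the van Trees argument \citep{GL95} with a prior of the type used by \citet{Levit80}.

\medskip\noindent\emph{The submodel.}
Let $F_1$ be uniform on $(0,1)$. Use the coordinates $x=\operatorname{logit}p$ and $y=\operatorname{logit}\pi$, so that $\log\gamma=y-x$. Let $x_0$ and $\gamma_0\in[\epsilon^2,1-\epsilon]$ correspond to $(\lambda_0,p_0)$. Put $g=\gamma_0+(1-\gamma_0)\psi'$. For $\gamma_0\le z\le(1+\gamma_0)/2$, define
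$$
Z(z)=\int_0^1\max(g,z),\qquad g_z=\frac{\max(g,z)}{Z(z)},\qquad\gamma_z=\frac z{Z(z)} .
$$
Let $\omega(z)$ be the length of the initial interval $\{g<z\}$. We have $Z\ge Z(\gamma_0)=1$, and for almost every $z$,
$$
\frac{d\log\gamma_z}{dz}=\frac1z-\frac{\omega(z)}{Z(z)}\in\Big[\frac1z-1,\frac1z\Big]\subset[c,C].
$$
So $z$ is a Lipschitz function of $\log\gamma_z$.

For a small constant $c_1$, let $(x,y)$ range over the set
\begin{equation}\label{rect}
0\le x-x_0\le c_1,\qquad 0\le y-x-\log\gamma_0\le c_1k^{-1/2}.
\end{equation}
Give the positive $Y_j$ the density $g_z$, where $\log\gamma_z=y-x$. If $c_1$ is small enough, $(\lambda,p)$ obeys the bounds defining $\cM$, and $s=(z-\gamma_0)/(1-\gamma_0)\le k^{-1/2}/2$.

We have $g_z=\gamma_z+(1-\gamma_z)f_2$, where $f_2$ is the density proportional to $(\psi'-s)^+$. This density is nondecreasing, so A3 holds. The ratio $f_2/\psi'$ is nondecreasing on $\{\psi'>0\}$, so $F_2\le\psi$. Hence the submodel lies in $\cM$.

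Further, $\omega(z)\le k/N$. Otherwise take $u$ with $k/N<u\le\min\{\omega(z),2k/N\}$. Then $\psi(u)\le su$, and so $N\psi(u)^2\le Nu^2/(4k)\le u$. This contradicts the definition of $u_N(\psi)$.

\medskip\noindent\emph{The information bound.}
The log-likelihood $\log L$ is Lipschitz in $(x,y)$. For almost every $(x,y)$,
$$
\nabla\log L=(m_0-mp-S,\ n_0-n\pi+S),\qquad S=\sum_{j:Y_j>0}\frac{\partial\log g_z(Y_j)}{\partial\log\gamma_z}.
$$
The function $\partial_z\log g_z=I(g<z)/z-\omega(z)/Z(z)$ has mean zero and variance at most $C\omega(z)$ under $g_z$. So, given $(m_0,n_0)$, the variable $S$ has mean zero and variance at most $Ck$.

Let $w$ be the prior density under which $x$ and $y-x$ are independent, each with the $\sin^2$ density vanishing at the ends of its interval in (\ref{rect}). Then $\int|\nabla w|^2/w\le Ck$. From now on, $E$ also averages over $w$. Define
$$
a=(a_1,a_2)=\Big(-\frac\theta{mp},\ \frac1{np}\Big),\qquad U=\frac{\operatorname{div}(awL)}{wL}.
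$$
Since $\nabla\theta=\theta(p-1,\,1-\pi)$, we have $a\cdot\nabla\theta=V$. Also $|a|+|\operatorname{div}a|\le C/(Np_0)$. The three terms of
$$
U=a\cdot(m_0-mp,\ n_0-n\pi)+(a_2-a_1)S+\frac{\operatorname{div}(aw)}w
$$
are orthogonal, and the first has variance $V$ given $(x,y)$. Thus $EU^2\le EV+Ck/(Np_0)^2$.

We may assume that $T$ has finite Bayes risk. Integration by parts gives $E\{(T-\lambda)U\}=E(a\cdot\nabla\lambda)=-EV$. Expanding $E(T-\lambda+U)^2\ge0$, we obtain
$$
E(T-\lambda)^2\ge2EV-EU^2\ge EV-\frac{Ck}{(Np_0)^2}.
$$
By (\ref{binrisk}), the prior average of the MSE of $\tilde\lambda$ minus that of $T$ is at most $Ck/(Np_0)^2$. At some member of $\cM$, therefore, $\Gamma(T)\le Ck/(Np_0)$. \qed

\section*{Appendix D: Proof of Theorem 3}

\subsection*{Technical preparation}

Let $t\in\{0,t_0\}$. Under $P_0$ we have $\sqrt N\{\tilde\lambda(t)-\lambda\}=L_t+o_p(1)$. The pair $(L_0,L_{t_0})$ converges to a centred normal pair $(A,B)$ with
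$$
\Var(A)=\sigma_0^2,\qquad\Var(B)=\Cov(A,B)=\sigma_1^2 .
$$
Hence $W=A-B$ is independent of $B$, and $B+W^+$ has the law of $\xi$.

Under $P^t_{N,s}$ the two samples remain independent random samples. The tilt increases $F_X(t)$ and decreases $F_Y(t)$, and it preserves the conditional laws on $[0,t]$ and on $(t,\infty)$. So $dF_Y/dF_X$ is multiplied by one constant on $[0,t]$ and by a constant at least as large on $(t,\infty)$. It remains nondecreasing, and constant on $[0,t]$. Thus, for large $N$, $P^t_{N,s}$ is a model in $\cP^\uparrow$ with $F_2(t)=0$.

Expanding $1-F_Y(t)/F_X(t)$ under the tilt shows that its mixing proportion is
$$
\lambda+N^{-1/2}s\,\sigma^2\{F_X(t)\}+o(N^{-1/2}).
$$
Its log-likelihood ratio with respect to $P_0$ is $sL_t-s^2\sigma^2\{F_X(t)\}/2+o(1)$. Both expansions are uniform over bounded $s$.

\subsection*{Proof of part (a)}

Safety makes $\sqrt N(T-\lambda)$ tight under $P_0$. Any subsequence thus has a further subsequence along which $(\sqrt N(T-\lambda),L_0,L_{t_0})$ converges in law to some $(T_*,A,B)$.

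We first use the path $P^0_{N,s}$. By Le Cam's third lemma, the scaled error of $T$ converges to the law of $T_*-s\sigma_0^2$ under the density $\exp(sA-s^2\sigma_0^2/2)$. The scaled error of $\tilde\lambda$ converges to $N(0,\sigma_0^2)$. By safety, the absolute value of the first limit is stochastically at most $\sigma_0|Z_1|$. Therefore
$$
E\big[\exp(sA-s^2\sigma_0^2/2)\exp\{-s(T_*-s\sigma_0^2)\}\big]\le E\exp(s\sigma_0|Z_1|)\le2\exp(s^2\sigma_0^2/2).
$$
That is, $E\exp\{s(A-T_*)\}\le2$ for all $s>0$. Letting $s\to\infty$ gives
\begin{equation}\label{rigid}
T_*\ge A\quad\text{almost surely}.
\end{equation}
Since the subsequence was arbitrary, $T\ge\tilde\lambda-o_p(N^{-1/2})$.

We next use the path $P^{t_0}_{N,s}$. By monotone convergence we may take $\ell$ bounded. Let $\varphi$ be the $N(0,\sigma_1^2)$ density and put $h=s\sigma_1^2$. Along the subsequence, the risk converges to
$$
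\mathcal R(h)=\int E\{\ell(T_*-h)\mid B=y\}\,\varphi(y-h)\,dy .
$$
The function $\bar\ell(x)=E\ell(x+\sigma_1Z_1)$ is even and nondecreasing in $|x|$. By (\ref{rigid}), $|T_*-B|\ge W^+$. So for almost every $y$,
\begin{align*}
\int_{-\infty}^\infty E\{\ell(T_*-h)\mid B=y\}\,\varphi(y-h)\,dh&=E\{\bar\ell(T_*-B)\mid B=y\}\\
&\ge E\bar\ell(W^+)=E\ell(\xi).
\end{align*}
Average this over $y\in[0,H']$, where $H'=H\sigma_1^2$. The values $h\notin[0,H']$ contribute at most $\|\ell\|_\infty\sigma_1/H'$. Hence
$$
\frac1{H'}\int_0^{H'}\mathcal R(h)\,dh\ge E\ell(\xi)-\frac{\|\ell\|_\infty\sigma_1}{H'} .
$$
The right side does not depend on the subsequence, and (\ref{half}) follows.

\subsection*{Proof of part (b)}

By the DKW inequality, deleting the pilot changes each empirical cdf by $O_p(\sqrt b/N)$. It therefore changes $\tilde\lambda(t)$ by $o_p(N^{-1/2})$, uniformly in $t$ and over $\cP$. We may thus condition on the pilot and treat $\check t$ as a nonrandom value.

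To prove safety, consider any sequence of models in $\cP$ and any sequence of such values $t_N$. Pass to a subsequence along which $\lambda$, $p$ and $F_X(t_N)$ converge, and
$$
\sqrt N\{\lambda-\lambda(t_N)\}\to\mu\in[0,\infty].
$$
If $\mu=\infty$, then $\check\lambda=\tilde\lambda$ with probability tending to one. If $\mu<\infty$, then $F_2(t_N)\to0$, and the covariance calculation above applies with $\tau$ replaced by $\lim F_X(t_N)$. The scaled errors of $\tilde\lambda$ and $\check\lambda$ then converge to
$$
B+W\qquad\text{and}\qquad B+\max(W,-\mu),
$$
respectively. Both laws are continuous. We have $|\max(W,-\mu)|\le|W|$, and $P(|B+y|>x)$ is nondecreasing in $|y|$. This proves safety.

Now assume (\ref{onset}) at $P_0$. Uniformly in $t$, the pilot estimates of $\lambda(t)$ and $F_X(t)$ have error $O_p(N^{-1/4})$. Also $\lambda(t)=\lambda$ for $t\le t_0$, and $\lambda-\lambda(t)\ge\lambda F_2(t)$ for all $t$. So, with probability tending to one, $\bar t\ge t_0$ and $F_2(\bar t)\le2N^{-1/8}/\lambda$. Condition (\ref{onset}) then gives
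$$
F_{X,b}(\bar t)-F_{X,b}(t_0)=o_p(1/\log N).
$$
Hence $\check t\le t_0$ with probability tending to one, and $F_X(\check t)\to\tau$ in probability. It follows that
$$
\sqrt N(\check\lambda-\lambda)=\max(L_0,L_{t_0})+o_p(1),
$$
which converges in law to $B+W^+$.

Under $P^{t_0}_{N,s_N}$ with $s_N\to s$, Le Cam's third lemma shifts $B$ by $s\sigma_1^2$ and leaves $W$ unchanged. So $\sqrt N(\check\lambda-\lambda_{N,s_N})\to\xi$ in distribution.

Finally, $\lambda(t)\le\lambda(0)=\lambda$ implies $|\check\lambda-\lambda|\le\sup_t|\tilde\lambda(t)-\lambda(t)|$. By the DKW inequality and the exponential bound on $P(m_0<mp/2)$, the fourth moment of $\sqrt N(\check\lambda-\lambda)$ is bounded over $\cP$. For every $\ell$ of at most quadratic growth, the risks therefore converge to $E\ell(\xi)$ uniformly in $0\le s\le H$. This gives equality in (\ref{half}). \qed

\end{document}
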